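\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tcen}{\hat\tau^{\mathrm{cen}}}
\newcommand{\tfed}{\hat\tau^{\mathrm{fed}}}
\newcommand{\tmeta}{\hat\tau^{\mathrm{meta}}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title{Variance Reduction in Federated Causal Inference\\ via a Single Unbiasedness Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Average Treatment Effect can be estimated from several sites by weighting each patient with either a local or a global propensity score. Khellaf, Bellet and Josse proved that, with oracle nuisance functions, the federated estimators built on the global score match the centralized ones and never have larger variance than meta-analysis. We give a short proof that treats Inverse Propensity Weighting (IPW) and Augmented IPW (AIPW) together. Its only tool is the identity that makes inverse weighting unbiased. Applied a second time, this identity shows that the federated estimator is uncorrelated with its difference from the meta-analysis estimator. No variance formula, convexity inequality or Bayes inversion is needed. The proof also gives the exact variance gap, and the theorem on overlap improvement is the special case of constant outcomes.
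\end{abstract}

\section{Introduction}

Estimating the Average Treatment Effect (ATE) from observational data requires adjustment for confounding. A standard method divides each outcome, or each regression residual, by the probability of the treatment received. When patients are spread over sites with different treatment policies, there are two such probabilities. Meta-analysis uses the one at the patient's own site. The federated estimators of \citet{kbj} use the one in the combined population, which they assemble from the local propensity scores without pooling records.

The main guarantee for this method is Theorem~4 of \citet{kbj}. For both oracle IPW and oracle AIPW, the federated estimator has the variance of the centralized estimator, and this is at most the variance of meta-analysis, with equality when the local scores coincide. Their proof computes four variances (their Theorems~1 and~2), establishes two lemmas on within-site and between-site variance, and compares the resulting expressions by Jensen's inequality, one treatment arm at a time.

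\textbf{Contributions.} We prove this theorem in full without computing any of these variances. Local and global weights both give unbiased estimates, \emph{whatever the outcome is}, provided that it does not depend on the site. A patient's federated summand is itself such an outcome. Inserting it in the unbiasedness identity makes a cross term vanish, and what remains is
\[
\V[\tmeta]=\V[\tfed]+\E\big[(\tmeta-\tfed)^2\big].
\]
The complete argument (Appendix~\ref{app:main}) takes about half a page and invokes no lemma. With constant outcomes it also proves the overlap inequality, Theorem~5 of \citet{kbj}.

\textbf{Related work.} In this model the site predicts treatment but not the outcome, and the cost of adjusting for such a variable is well known. The proofs we are aware of take one of two routes.

The first compares explicit variance formulas. It is used by \citet{hahn} for efficiency bounds, by \citet[Theorems~5 and~6]{zhou} for these bounds and for known-propensity IPW, by \citet{agarwal} for multiple logging policies, and by \citet{guo} for a related multi-site estimator. A compact recent version, again through Jensen's inequality, is in \citet[Appendix~A4.4]{biswas}.

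The second, shorter route is Rao--Blackwellization. It underlies the deletion lemma of \citet[Lemma~5]{rs}, which contains the AIPW comparison and a formula for the gap; see also \citet[Lemma~3.3.1]{christgau} and, for importance sampling, \citet{rowland}. In the notation of Section~\ref{sec:prelim}, one deduces $Y\indep H\mid(X,W)$ from the causal assumptions, reverses the conditioning of $W$ on $H$ to obtain $\E[1/e_H(X)\mid X,W=1]=1/e(X)$ and its analogue for controls, evaluates the conditional mean of the local summand given $(X,W,Y)$, and applies the law of total variance.

The orthogonality we use is the one behind this second route, and our ingredients are known. The unbiasedness identity is due to \citet{ht}. The idea that two weights representing the same linear functional differ by an orthogonal term is used by \citet{ccnss} to study omitted variable bias through Riesz representers. The form of the conclusion is familiar from \citet{hausman}. Our contribution is the shorter derivation obtained by applying this idea with a patient's potential outcomes held fixed.

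This has three effects. (i) We only average in the order in which the data are generated, site and then treatment, so we need neither the law of the site within a treatment arm nor any independence statement conditional on treatment. (ii) The identity that proves unbiasedness also proves the comparison, for both arms and both estimators at once. (iii) The conditional expectations are finite sums, so no representation theorem or prior square integrability is required.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Site Model and Centralized Estimators}

We work in the model of \citet{kbj}. A patient has covariates $X\in\mathbb{R}^d$, a site $H\in[K]$, a treatment $W\in\{0,1\}$ and bounded potential outcomes $Y(0),Y(1)$. The observed outcome is $Y=Y(W)$ and the target is $\tau=\E[Y(1)-Y(0)]$. The data are $n$ i.i.d.\ copies of $(H,X,W,Y)$, of which $n_k$ fall in site $k$. Put $\rho_k=\Pb(H=k)>0$ and
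\[
e(X)=\Pb(W=1\mid X),\qquad e_k(X)=\Pb(W=1\mid X,H=k),\qquad \omega_k(X)=\Pb(H=k\mid X).
\]
By total probability,
\begin{equation}\label{eq:mix}
e(X)=\sum_{k=1}^K\omega_k(X)\,e_k(X).
\end{equation}

\begin{assumption}[Unconfoundedness]\label{as:unc}
$\{Y(0),Y(1)\}\indep W\mid (X,H)$.
\end{assumption}

\begin{assumption}[Site ignorability]\label{as:site}
$\{Y(0),Y(1)\}\indep H\mid X$.
\end{assumption}

Fix bounded measurable functions $m_0,m_1$. For $t\in(0,1)$, the summand of patient $i$ is
\[
\varphi_i(t)=m_1(X_i)-m_0(X_i)+\frac{W_i\,(Y_i-m_1(X_i))}{t}-\frac{(1-W_i)(Y_i-m_0(X_i))}{1-t}.
\]
The choice $m_0=m_1=0$ gives IPW, and $m_w(x)=\E[Y\mid X=x,W=w]$ gives oracle AIPW. The centralized estimator is $\tcen=\frac1n\sum_{i=1}^n\varphi_i(e(X_i))$.

\subsection{Meta-Analysis Estimators}

Meta-analysis averages the local estimates in proportion to sample size, an empty site contributing zero:
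\begin{equation}\label{eq:meta}
\tmeta=\sum_{k=1}^K\frac{n_k}{n}\cdot\frac1{n_k}\sum_{i:H_i=k}\varphi_i(e_k(X_i)).
\end{equation}
For this to be defined, the denominators in $\varphi_i$ must not vanish.

\begin{assumption}[Local positivity]\label{as:pos}
$0<e_H(X)<1$ almost surely.
\end{assumption}

By \eqref{eq:mix}, we then also have $0<e(X)<1$ almost surely. Overlap is measured by
\[
\mathcal O_{\mathrm{global}}=\E\Big[\frac1{e(X)(1-e(X))}\Big],\qquad
\mathcal O_k=\E\Big[\frac1{e_k(X)(1-e_k(X))}\Bigm| H=k\Big].
\]
Assumption~\ref{as:pos} is weaker than the \emph{local overlap} condition of \citet{kbj}, which asks that every $\mathcal O_k$ be finite.\footnote{Their Assumption~4 prints $e$ in the definition of $\mathcal O_k$. We use $e_k$, as do their example and the proof of their Theorem~5.}

\section{Federated Estimators and the Variance Comparison}

\subsection{Oracle Federated Estimators}

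In the federated estimator, each site replaces its own score by the aggregate \eqref{eq:mix}:
\begin{equation}\label{eq:fed}
\tfed=\sum_{k=1}^K\frac{n_k}{n}\cdot\frac1{n_k}\sum_{i:H_i=k}\varphi_i(e(X_i)).
\end{equation}
Let $p$ and $q$ be the global and local probabilities of the treatment received, and let $R$ be the signed residual:
\[
(p,\;q,\;R)=
\begin{cases}
\big(e(X),\;\; e_H(X),\;\; Y(1)-m_1(X)\big)&\text{if }W=1,\\[2pt]
\big(1-e(X),\;\; 1-e_H(X),\;\; m_0(X)-Y(0)\big)&\text{if }W=0.
\end{cases}
\]
The next result, proved in Appendix~\ref{app:main}, contains Theorems~3 and~4 of \citet{kbj} in the setting where meta-analysis is defined.

\begin{theorem}[Variance comparison]\label{th:main}
Let Assumptions~\ref{as:unc}--\ref{as:pos} hold. For every $n$ and every choice of $m_0,m_1$, and in particular for IPW and AIPW, the three estimators are unbiased, $\tcen=\tfed$, and
\begin{equation}\label{eq:gap}
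\V[\tmeta]=\V[\tfed]+\frac1n\,\E\Big[R^2\Big(\frac1q-\frac1p\Big)^2\Big]\qquad\text{in }[0,\infty].
\end{equation}
Consequently
\[
\V[\tcen]=\V[\tfed]\le\V[\tmeta],
\]
with equality if $e_1=\dots=e_K$. Under local overlap, all these variances are finite.
\end{theorem}

Thus meta-analysis equals the federated estimator plus uncorrelated noise. When the variances are finite, \eqref{eq:gap} shows that they are equal exactly when $R\,(e_H(X)-e(X))=0$ almost surely. This can happen with different local policies, for instance when the sites have disjoint covariate supports.

Taking constant outcomes in Theorem~\ref{th:main} gives the overlap inequality (Appendix~\ref{app:overlap}).

\begin{theorem}[Overlap improvement]\label{th:overlap}
We always have $0\le\mathcal O_{\mathrm{global}}\le\sum_k\rho_k\mathcal O_k$. Under Assumption~\ref{as:pos},
\[
\sum_{k=1}^K\rho_k\mathcal O_k=\mathcal O_{\mathrm{global}}+\E\Big[\Big(\frac1q-\frac1p\Big)^2\Big].
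\]
\end{theorem}

\begin{example}
\citet{kbj} consider two equally likely sites with constant $X$, $e_1=0.99$ and $e_2=0.01$. Here $p=1/2$, while $q$ is $0.99$ with probability $0.99$ and $0.01$ otherwise. The last term above is $0.99\,(1/0.99-2)^2+0.01\cdot98^2\approx97.01$. This is the difference between $\mathcal O_1=\mathcal O_2\approx101.01$ and $\mathcal O_{\mathrm{global}}=4$.
\end{example}

\subsection{Relaxing Site Ignorability}

\citet{kbj} remark that their variance calculations use Assumption~\ref{as:site} only through the first two conditional moments of the outcomes. Our proof keeps this generality: Theorem~\ref{th:main} still holds if Assumption~\ref{as:site} is replaced by
\begin{equation}\label{eq:moments}
\E[Y(w)^j\mid X,H]=\E[Y(w)^j\mid X],\qquad w\in\{0,1\},\quad j\in\{1,2\}.
\end{equation}
Equality of the means alone is not enough. Both facts are shown in Appendix~\ref{app:moments}.

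\section{Conclusion and Limitations}

The variance advantage of federated weighting, the size of that advantage and the improvement in overlap all follow from the unbiasedness of inverse weighting. Like the theorem it reproves, our result concerns oracle propensity scores and i.i.d.\ sampling, so that site sizes are random. We do not revisit the separate asymptotic analysis with estimated nuisance functions in Theorem~6 of \citet{kbj}.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
The factors $n_k$ cancel in \eqref{eq:meta} and \eqref{eq:fed}. Hence $\tfed=\tcen$ is the mean of $n$ i.i.d.\ copies of $F$, and $\tmeta$ is the mean of $n$ i.i.d.\ copies of $M$, where
\[
F=m_1(X)-m_0(X)+\frac Rp,\qquad M=m_1(X)-m_0(X)+\frac Rq .
\]
We condition on $U=(X,Y(0),Y(1))$. Only $(H,W)$ remains random, so the conditional expectations below are finite sums.

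\textbf{Unbiasedness.} Assumption~\ref{as:unc} gives $\Pb(W=1\mid U,H)=e_H(X)$. Assumption~\ref{as:site} gives $\Pb(H=k\mid U)=\omega_k(X)$, so $\Pb(W=1\mid U)=e(X)$ by \eqref{eq:mix}. Dividing by $q$ given $(U,H)$, or by $p$ given $U$, therefore cancels the probability of each arm. That is, for every measurable real function $f$,
\begin{equation}\label{eq:ht}
\E\Big[\frac{f(U,W)}{q}\Bigm| U\Big]=f(U,0)+f(U,1)=\E\Big[\frac{f(U,W)}{p}\Bigm| U\Big].
\end{equation}
Taking $f=|R|$ shows that $F$ and $M$ are integrable. Taking $f=R$ gives $\E[M\mid U]=\E[F\mid U]=Y(1)-Y(0)$, so both have mean $\tau$.

\textbf{Variance.} Since $F$ is a function of $(U,W)$, we may also take $f=(F-\tau)R$. As $M-F=R/q-R/p$, the two ends of \eqref{eq:ht} give
\[
\E[(F-\tau)(M-F)\mid U]=0 .
\]
Expanding the square of $M-\tau=(F-\tau)+(M-F)$ then yields
\[
\E[(M-\tau)^2\mid U]=\E[(F-\tau)^2\mid U]+\E[(M-F)^2\mid U].
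\]
All three terms are nonnegative. Taking expectations and dividing by $n$ proves \eqref{eq:gap}.

If the $e_k$ coincide, then $p=q$ by \eqref{eq:mix} and the gap is zero. Finally, $\E[q^{-2}]=\E\big[\frac1{e_H(X)}+\frac1{1-e_H(X)}\big]=\sum_k\rho_k\mathcal O_k$. Since $R,m_0,m_1$ are bounded, local overlap makes $\V[M]$ finite, and with it every term of \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:overlap}}\label{app:overlap}

\begin{proof}
If Assumption~\ref{as:pos} fails, some $\mathcal O_k$ is infinite and the inequality is trivial. Otherwise apply \eqref{eq:gap} with $n=1$, $m_0=m_1=0$ and $Y(0)=Y(1)=1$. Constant outcomes satisfy Assumptions~\ref{as:unc} and~\ref{as:site}, and here $\tau=0$ and $R^2=1$. The two variances are therefore $\E[q^{-2}]=\sum_k\rho_k\mathcal O_k$ and, in the same way, $\E[p^{-2}]=\mathcal O_{\mathrm{global}}$.
\end{proof}

\section{Moment Conditions and Heteroscedastic Sites}\label{app:moments}

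\textbf{Two moments suffice.} Suppose that Assumptions~\ref{as:unc} and~\ref{as:pos} and condition \eqref{eq:moments} hold. Both $F$ and $M$ are affine in $Y$, with coefficients that are functions of $(X,H,W)$. By Assumption~\ref{as:unc}, their means and all terms of \eqref{eq:gap} depend on the outcomes only through the moments in \eqref{eq:moments}, as does $\tau$. (Integrability follows from $\E[1/p]=\E[1/q]=2$.) Now redraw $(Y(0),Y(1))$ from its conditional law given $X$, independently of $(H,W)$ given $X$. These moments are unchanged, and the new outcomes satisfy Assumptions~\ref{as:unc} and~\ref{as:site}. Theorem~\ref{th:main} for the new outcomes thus gives the same conclusions for the original ones.

\textbf{One moment does not.} Take constant $X$ and two equally likely sites with $e_1=3/4$ and $e_2=1/4$, so that $e=1/2$. Let $Y(0)=0$ and $Y(1)=\varepsilon\,\mathbf 1\{H=1\}$, where $\varepsilon$ is a fair sign independent of $(H,W)$. Assumptions~\ref{as:unc} and~\ref{as:pos} hold. All conditional means vanish, so \eqref{eq:moments} holds for $j=1$, and IPW and AIPW coincide. Only the event $\{H=1,W=1\}$, of probability $3/8$, contributes to the variances, and the comparison is reversed:
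\[
n\,\V[\tfed]=\frac38\cdot2^2=\frac32\;>\;\frac23=\frac38\cdot\Big(\frac43\Big)^2=n\,\V[\tmeta].
\]

\end{document}
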